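\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Constant factor approximation for earth mover distance\\ without the doubling assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The earth mover distance (EMD) between two distributions on an $n$-point metric $X$ is the least cost of transporting one to the other. Li (2010) showed how to encode distributions so that EMD can be estimated from $\tilde O(n^\e)$ words of two encodings. The approximation ratio is $O(\alpha_X/\e)$, where the doubling dimension $\alpha_X$ can be as large as $\log n$.

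We remove the dependence on $\alpha_X$. For \emph{every} metric and every fixed $\e>0$, we give an encoding scheme with the same preprocessing time, space and encoding time, whose decoder reads $\tilde O(n^\e)$ words and achieves a ratio depending on $\e$ alone. In particular, two players can approximate EMD over any $n$-point metric within a constant factor by exchanging $\tilde O(n^\e)$ bits.

For general metrics we bound the number of words that the decoder reads, but its computation is not efficient. For metrics of polylogarithmic spread, whatever their dimension, we also obtain Li's running times with a constant ratio: $\tilde O(n)$ from the distributions, and $\tilde O(n^\e)$ from the encodings.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric space with $n$ points. The \emph{earth mover distance} between probability distributions $\mu,\nu$ on $X$ is
$$\EMD(\mu,\nu)=\min_\pi\sum_{u,v\in X}\pi(u,v)\,d(u,v),$$
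where $\pi\ge0$ has marginals $\mu$ and $\nu$. It is a standard way to compare histograms, for instance in image retrieval \cite{RTG00}. There the metric stays fixed while the distributions vary. It is then natural to process the metric once, process each distribution once, and ask how little remains to be done for a pair.

If both distributions can be read in full, one can run a fast transshipment algorithm \cite{She17,ASZ20,Fox23} on a spanner of $X$. For a general metric this gives ratio $O(1/\e)$ in $\tilde O(n^{1+\e})$ time per query, or ratio $O(\log n/\log\log n)$ in $\tilde O(n)$ time.

Sublinear bounds have mostly come from embeddings. EMD over any $n$-point metric embeds into $\ell_1$ with distortion $O(\log n)$ \cite{Cha02,FRT03}, and $\ell_1$ has short sketches \cite{Ind06}. This distortion is optimal for the Hamming cube \cite{KN06} and even for the planar grid \cite{GO26}. For the planar grid there are nevertheless sketches of size $\tilde O(n^\e)$ with ratio $O(1/\e)$ \cite{ABIW09}, based on a decomposition of Indyk \cite{Ind07}. The embeddings and sketches of \cite{AIK08,CJLW22} for high-dimensional point sets lose a factor at least logarithmic in the size of the sets.

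Li \cite{Li10} extended Indyk's decomposition to metrics of doubling dimension $\alpha_X$. That paper gives an $\tilde O(n)$-time query algorithm, as well as an encoding scheme, a communication protocol and a distance oracle of cost $\tilde O(n^\e)$. All four have ratio $O(\alpha_X/\e)$. The Hamming cube and bounded-degree expanders have $\alpha_X=\Theta(\log n)$, so there the ratio is no better than that of the embedding. The best published ratio that we know for general metrics with $n^\e$ communication is $O(\log n)$.

\subsection{Our contribution}

We show that a constant ratio requires no assumption on the metric. As in \cite{Li10}, $\cP_X$ is the set of distributions whose probabilities are multiples of $n^{-a}$, for a fixed integer $a$. A word holds one distance or a number of $\mathrm{polylog}(n)$ bits.

\begin{theorem}[Encoding scheme]\label{thm:encoding}
Fix $0<\e<1$ and let $(X,d)$ be any $n$-point metric. In $\tilde O(n^2)$ time one can build a random data structure of size $\tilde O(n^{1+\e})$ with the following properties.
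\begin{enumerate}
\item Each $\mu\in\cP_X$ has a linear encoding $F(\mu)$ of size $\tilde O(n)$, computed from $\mu$ and the data structure in $\tilde O(n^{1+\e})$ time.
\item For any $\mu,\nu\in\cP_X$, a decoder adaptively reads $\tilde O(n^\e)$ words of $F(\mu)$, $F(\nu)$ and the data structure. With probability at least $2/3$ over the preprocessing and the decoding, its output $D$ satisfies
\begin{equation}\label{eq:main}
\EMD(\mu,\nu)\le D\le (2/\e)^{O(1/\e)}\,\EMD(\mu,\nu).
\end{equation}
\end{enumerate}
\end{theorem}

The encoding scheme has two consequences.

\begin{theorem}[Communication protocol]\label{thm:comm}
Let $X,n,\e$ be as above. If Alice holds $\mu\in\cP_X$ and Bob holds $\nu\in\cP_X$, they can compute a number satisfying (\ref{eq:main}) with probability at least $2/3$ by exchanging $\tilde O(n^\e)$ bits. For every function $f(n)\to\infty$, ratio $f(n)$ is therefore achievable with $n^{o(1)}$ bits.
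\end{theorem}

\begin{theorem}[Distance oracle]\label{thm:oracle}
Let $X,n,\e$ be as above and $\mu_1,\dots,\mu_s\in\cP_X$. In $\tilde O(n^2+sn^{1+\e})$ time one can build a data structure of size $\tilde O(n^{1+\e}+sn)$ such that, for any $i,j$, reading $\tilde O(n^\e)$ of its words gives an estimate of $\EMD(\mu_i,\mu_j)$ that satisfies (\ref{eq:main}) with probability at least $2/3$.
\end{theorem}

These statements remove $\alpha_X$ from Theorems 1.2--1.4 of \cite{Li10}, at two costs. The ratio depends more steeply on $\e$. Also, one step of our decoder solves a linear program with exponentially many constraints. This does not matter for Theorem \ref{thm:comm}, but the query bounds in Theorems \ref{thm:encoding} and \ref{thm:oracle} count words read and not time.

The \emph{spread} of a metric is the ratio of its largest to its smallest nonzero distance. If the spread is polylogarithmic, as it is for the Hamming cube and for expanders, the inefficient step is not needed. We then remove $\alpha_X$ from Theorems 1.1 and 1.2 of \cite{Li10} and keep all their running times.

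\begin{theorem}[Approximation algorithm]\label{thm:time}
Fix $0<\e<1$ and an integer $b\ge1$. Let $X$ be an $n$-point metric of spread at most $(\ln n)^b$. After $\tilde O(n^2)$ preprocessing time, a data structure of size $\tilde O(n^{1+\e})$ approximates $\EMD(\mu,\nu)$ within a factor $(2b/\e)^{O(b)}$, with probability at least $2/3$,
\begin{enumerate}
\item in $\tilde O(n)$ time, given $\mu,\nu\in\cP_X$;
\item in $\tilde O(n^\e)$ time, given encodings of $\mu$ and $\nu$ that have size $\tilde O(n)$ and are computed separately in $\tilde O(n^{1+\e})$ time.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries}

The numbers $\e,a,b$ and two integers $k\ge1$, $K\ge32$ are fixed, and $n$ is large in terms of them. The notation $O(\cdot)$ hides absolute constants. The polylogarithmic factors in $\tilde O(\cdot)$ and the polynomials $\poly(n)$ may depend on the fixed numbers. We write \emph{w.o.p.} (with overwhelming probability) for probability $1-n^{-\omega(1)}$, and take union bounds over $\poly(n)$ such events without comment. Time is measured on a real RAM with random sampling. A \emph{probe} reads one word. Throughout,
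$$\kappa=\text{the least power of two with }\kappa^{10}\ge\ln n,\qquad \lambda=\kappa^{10},\qquad \Psi=\lambda^k .$$

Appendix \ref{app:spread} reduces the general case to polynomial spread. Until then, $X$ has at most $n$ points and its nonzero distances lie in $[1,\poly(n)]$. The input is an integer vector $x$ on $X$ with sum zero and $\ell_1$ norm $|x|_1\le\poly(n)$, such as $x=n^a(\mu-\nu)$. Its transport cost is $\EMD(x)$. Our encodings are linear, so a word of the encoding of $x$ is obtained from one word of $F(\mu)$ and one of $F(\nu)$. We write $x|_Y$ for the restriction of $x$ to $Y$, $x(Y)$ for its sum over $Y$, and $\one_u$ for the unit mass at $u$.

For $r>0$ define the norm
$$\T_r(y)=\max\{\ip\phi y:\ \phi\text{ is 1-Lipschitz and }|\phi|\le r\}.$$
It depends only on the metric on the support of $y$, because such functions can be extended. We have $\T_r(y)\le r|y|_1$, and $\T_r\le\T_R\le(R/r)\T_r$ for $r\le R$. If $r$ is at least the diameter, then $\T_r(x)=\EMD(x)$.

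Truncate the metric at $2r$ and add a point $*$ at distance $r$ from all others. Kantorovich duality in this space gives
\begin{equation}\label{eq:dual}
\T_r(y)=\min_\pi\Big\{\sum_{u,v}\pi(u,v)d(u,v)+r\Big|y-\sum_{u,v}\pi(u,v)(\one_u-\one_v)\Big|_1\Big\},
\end{equation}
where $\pi\ge0$ has row sums at most $y^+$ and column sums at most $y^-$. This is the extended EMD of \cite{Ind07,Li10}. It follows that a seminorm is at most $c\,\T_r$ as soon as it is at most $cr$ on each $\one_u$ and at most $c\,d(u,v)$ on each $\one_u-\one_v$.

We use three known tools. The first is the random partition of Calinescu, Karloff and Rabani \cite{CKR01}, with the analysis of Mendel and Naor. In the metric being partitioned, put $g_r(u)=\ln(|Ball(u,r)|/|Ball(u,r/8)|)$. Summing over all powers of two $r$ gives
\begin{equation}\label{eq:telescope}
\sum_r g_r(u)\le3\ln n .
\end{equation}

\begin{lemma}[{\cite[Lemma 3.1]{MN07}}]\label{lem:ckr}
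Choose a uniform radius in $[r/4,r/2]$ and a random order of the points, and assign each point to the first point within that radius of it. The resulting clusters have diameter at most $r$. If $d(u,v)\le r/8$, then $u$ and $v$ share a cluster with probability at least $\exp(-16g_r(u)d(u,v)/r)$.
\end{lemma}

In particular, any pair is separated with probability at most $16\ln n\cdot d(u,v)/r$.

The other two tools are the tree embedding and Li's binary importance sampling. Appendix \ref{app:tools} derives the forms stated here.

\begin{lemma}[\cite{Cha02,FRT03}]\label{lem:tree}
Let $Y\subseteq X$ and $1/\poly(n)\le r\le\poly(n)$. In $\tilde O(|Y|^2)$ time one can sample a matrix $L$ with $\tilde O(|Y|)$ rows and nonzero entries, and a vector $b_i$ for each row $i$, such that for every $y\in\mathbb R^Y$,
$$y=\sum_i(Ly)_i\,b_i\qquad\text{and}\qquad \E|Ly|_1\le O(\ln n)\,\T_r(y).$$
Each $b_i$ has at most two nonzero entries and $\T_r(b_i)\le1$, so $\T_r(y)\le|Ly|_1$. After multiplication by a common power of two, the entries of $L$ are integers bounded by $\poly(n)$.
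\end{lemma}

\begin{lemma}[after {\cite[Section 5]{Li10}}]\label{lem:sampler}
Let $v_1,\dots,v_s$ be linear images of $x$, of total dimension $\poly(n)$, whose entries are integers bounded by $\poly(n)$ after a common scaling. Put $W=\sum_i|v_i|_1$. There is a random linear function of $x$, called a \emph{sampler}, which has $\tilde O(s)$ words and is computed from the $v_i$ in near-linear time. W.o.p.\ it supports the following operations.
\begin{enumerate}
\item With $\tilde O(1)$ probes and time, find $\hat W\in[W,2W]$.
\item If $W>0$, with $\tilde O(1)$ probes and time, draw an index $i$ from a fixed distribution $p$ with $p_i\ge|v_i|_1/(2W)$, and report $p_i$.
\item Suppose numbers $f_i\in[|v_i|_1/\Gamma,\ \Gamma|v_i|_1]$ can be evaluated. With $\tilde O(\Gamma^2)$ draws and evaluations, w.o.p., find a number in $[\sum f_i,3\sum f_i]$, or (if $W>0$) draw $i$ with probability exactly proportional to $f_i$.
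\end{enumerate}
Each $v_i$ has its own sketch of $\tilde O(1)$ words, which different samplers may share. For any $m\ge1$ there is an \emph{$m$-thin} sampler, which needs only $\tilde O(s/m)$ words besides these sketches and is slower by a factor $m$.
\end{lemma}

\section{Overview of the algorithms}

A tree embedding fixes one partition at each scale and pays for every close pair that it cuts. This is the source of the factor $\log n$, and of the factor $\alpha_X$ in \cite{Li10}. We keep $\tilde O(n^{16/K})$ partitions at each scale and let the input determine how much each is used.

The main step, in section \ref{sec:local}, is a primal--dual process. Points carry potentials, and pairs of points in a common cluster of scale $r$ carry weights. If the potentials of such a pair differ by at least $r$, flow is sent between them and their weight is multiplied by $\kappa$.

Now suppose that the potentials of $u$ and $v$ differ by $2r$. Then every common neighbour gains weight towards $u$ or towards $v$. By Lemma \ref{lem:ckr}, the common neighbours start with weight roughly $\exp(-16g_r(u)d(u,v)/r)$ or more, and we keep the total weight at a point bounded. Up to error terms, such a difference can therefore occur in only $O(g_r(u)d(u,v)/(r\ln\kappa))$ rounds. Multiply by $r$ and sum using (\ref{eq:telescope}). This shows that the potential averaged over $N\approx\ln n/(K\ln\kappa)$ rounds is essentially $O(K)$-Lipschitz, and so it certifies that the average flow is $O(K)$-approximate.

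One round at one point can be simulated from polylogarithmically many sampled points of the previous round. The whole history of a point thus costs $(\ln n)^{O(kN)}=\tilde O(n^{O(k/K)})$. The process needs $N\ge\poly(\kappa)$, so one run covers scales differing by a factor $\kappa$ only. A constant number of runs covers a polylogarithmic range, which proves Theorem \ref{thm:time}.

Section \ref{sec:hierarchy} reduces a general metric to such ranges. We choose a small net and split the other points into rings by their distance from it. Balls in a ring have few points, so we can cut the ring into small clusters and recurse, to depth $k$. The part of the input visible on a net is learned by sampling. Cutting a ring of scale $R$ loses only a constant factor at the smaller scale $R/\lambda$. The polylogarithmic gap that this leaves is closed by the primal--dual process, in section \ref{sec:final}.

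Several ingredients have precedents. The nets are those of Thorup and Zwick \cite{TZ05}, and the rings follow the decompositions of \cite{Kal04,LN05}. Recovering an approximation in EMD from sketches by a net argument appears in \cite{BIPRW16}. Multiplicative weights and repeated routing of residuals are used for transshipment in \cite{She17,Zuz21}. The local simulation of geometrically growing edge weights follows the matching algorithm of Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos \cite{KMNT20}. The telescoping sum (\ref{eq:telescope}) is from \cite{FRT03}; we use it to bound a number of rounds, where they use it to bound a distortion.

\section{A hierarchy of nets and rings}\label{sec:hierarchy}

\subsection{Decomposing $X$}

A \emph{node} at depth $i\le k-1$ is a set $Y$ of at most $n^{1-i/k}$ points together with a scale $\rho_Y$, which is a power of two. The root is $X$, at depth $0$, and $\rho_X$ is the least power of two that is at least twice the diameter. Algorithm \ref{alg:split} is applied to every node. Empty rings are ignored.

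\begin{algorithm}[ht]
\caption{$split(Y,\rho,i)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE Choose a nonempty \emph{net} $A_Y\subseteq Y$ of size $\tilde O(n^{1/k})$ that meets every ball of $Y$ having more than $n^{1-(i+1)/k}$ points. If $i=k-1$, take $A_Y=Y$.
\STATE Let $\beta=2^\theta$, with $\theta$ uniform in $[0,1)$.
\STATE The \emph{core} is $Y^\circ=\{u\in Y:d(u,A_Y)\le\beta\rho/2\}$. The \emph{outer ring} is $Y\setminus Y^\circ$ and has scale $\rho$.
\STATE For $R=\rho/2,\rho/4,\dots$, the \emph{inner ring} of scale $R$ is $\{u\in Y:\beta R/2<d(u,A_Y)\le\beta R\}$.
\STATE Partition each ring $U$, of scale $R_U$, by Lemma \ref{lem:ckr} with $r=R_U/2$. The clusters are the \emph{children} of $U$. They are nodes of depth $i+1$ and scale $R_U/\lambda$.
\end{algorithmic}
\end{algorithm}

For the net it suffices to meet the smallest qualifying ball around each point, which the greedy hitting set algorithm does in $\tilde O(|Y|^2)$ time. Every point of a ring $U$ is at distance more than $R_U/2$ from $A_Y$. So each child lies in a ball that misses $A_Y$, and has the required size. Nodes of depth $k-1$ have no rings. Each point lies in at most $k$ nodes and $k$ rings, and all scales are between $1/(2\Psi)$ and $\poly(n)$.

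For an inner ring $U$, let $\cD(U)$ consist of the children of $U$, the children of their outer rings, the children of the outer rings of those, and so on. The root has no outer ring, so the construction gives the following.

\begin{claim}\label{cl:family}
Every node other than the root lies in $\cD(U)$ for exactly one inner ring $U$. The cores of the nodes $Q\in\cD(U)$ partition $U$, and $R_U/\Psi\le\rho_Q\le R_U$.
\end{claim}

\begin{lemma}\label{lem:total}
Summing over all nodes $Y$ and all rings $U$,
$$\E\Big[\sum_Y\T_{\rho_Y}(x|_{Y^\circ})+\sum_U\T_{R_U}(x|_U)\Big]\le2^{O(k)}\,\EMD(x).$$
\end{lemma}

\begin{proof}
Fix a node $Y$ with scale $\rho$ and net $A$. We first show that its rings satisfy
\begin{equation}\label{eq:rings}
\E\sum_U\T_{R_U}(y|_U)\le9\,\T_\rho(y)\qquad\text{for all }y\in\mathbb R^Y .
\end{equation}
The left side is a seminorm, and it is at most $\rho$ on $\one_u$. Take $y=\one_u-\one_v$ with $d(u,A)\ge d(v,A)$. If $u,v$ share a ring, the sum is at most $d(u,v)$. In every case it is at most $4d(u,A)$, since a ring containing $p$ has scale less than $2d(p,A)$. This settles the case $d(u,A)\le2d(u,v)$. In the remaining case, $u$ and $v$ lie in different rings only if some $\beta2^j$ falls in $[d(v,A),d(u,A))$. That has probability at most
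$$\log_2\frac{d(u,A)}{d(v,A)}\le\frac{2d(u,v)}{d(u,A)},$$
so the expectation is at most $9d(u,v)$. This proves (\ref{eq:rings}).

Next fix a ring $U$ of scale $R$, and consider the seminorm $\E\sum_Q\T_{R/\lambda}(y|_Q)$, where $Q$ ranges over its children. It is at most $R$ on $\one_u$. On $\one_u-\one_v$ it is at most
$$d(u,v)+\frac{32\ln n\cdot d(u,v)}R\cdot\frac{2R}\lambda\le65\,d(u,v).$$
Hence it is at most $65\,\T_R$.

So the expected sum of $\T_{\rho_Y}(x|_Y)$ over the nodes of one depth grows by a factor at most $9\cdot65$ per level, starting from $\EMD(x)$. The ring terms are bounded by (\ref{eq:rings}). The core terms are bounded by the triangle inequality, since $Y^\circ$ is $Y$ minus its outer ring.
\end{proof}

\subsection{Summarizing a node on its net}

For each node $Y$, let $L_Y$ be the matrix of Lemma \ref{lem:tree} for $Y^\circ$ and $\rho_Y$. Put
$$v_Y=L_Y(x|_{Y^\circ}),\qquad W_Y=|v_Y|_1,\qquad D_Y=\max\{\ip\phi{x|_{Y^\circ}}:\phi\text{ is 1-Lipschitz},\ \phi|_{A_Y}=0\}.$$
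The number $D_Y$ measures the part of the input that the net cannot represent. A function in its definition is bounded by $\rho_Y$ on $Y^\circ$, and by $2R_U$ on an inner ring $U$. The inner rings partition $Y^\circ\setminus A_Y$. Therefore
\begin{equation}\label{eq:D}
D_Y\le\T_{\rho_Y}(x|_{Y^\circ})\qquad\text{and}\qquad D_Y\le2\sum_{U\text{ inner ring of }Y}\T_{R_U}(x|_U).
\end{equation}

The encoding contains $v_Y$ and a sampler for the list of its coordinates. The data structure contains the vectors $b_i$ and the distances between $Y$ and $A_Y$.

\begin{lemma}\label{lem:summary}
With $\tilde O(n^{2/k})$ probes one can find a vector $z_Y$ supported on $A_Y$ and a number $\tau_Y$ such that, w.o.p.,
\begin{gather}
\T_{\Psi\rho_Y}(x|_{Y^\circ}-z_Y)+\rho_Y|z_Y|_1\le\tau_Y+5D_Y,\label{eq:sumA}\\
\rho_Y|z_Y|_1+W_Y/\lambda\le\tau_Y\le6\,\T_{\rho_Y}(x|_{Y^\circ})+3W_Y/\lambda\le9W_Y.\label{eq:sumB}
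\end{gather}
\end{lemma}

\begin{proof}
Drop the subscript $Y$, and put $y=x|_{Y^\circ}$ and $R=\Psi\rho$. If $\hat W=0$, then $y=0$ and we return zeros.

The dual unit ball of $(\mathbb R^A,\T_R)$ consists of the 1-Lipschitz functions $A\to[-R,R]$. By the volume argument it has a $\frac12$-net $\mathcal H$, in the dual norm, with $|\mathcal H|\le5^{|A|}$. Then $\T_R(y')\le2\max_{h\in\mathcal H}\ip h{y'}$ for all $y'\in\mathbb R^A$. Extend each $h\in\mathcal H$ to $Y^\circ$ by
$$\tilde h(u)=\min\Big\{R,\ \min_{p\in A}\big(h(p)+d(u,p)\big)\Big\}.$$
The extension is 1-Lipschitz and bounded by $R$, so $|\ip{\tilde h}{b_i}|\le\T_R(b_i)\le\Psi$.

Draw $i$ from the sampler and read $(Ly)_i$. The number $\ip{\tilde h}{b_i}(Ly)_i/p_i$ has mean $\ip{\tilde h}y$ and absolute value at most $2\Psi W$. Reading $b_i$ and $2|A|$ distances determines it for all $h$ at once. Let $\hat G(h)$ be its average over $\lceil\Psi^2\lambda^2|A|\ln^2n\rceil$ draws. By Hoeffding's inequality and a union bound over $\mathcal H$, w.o.p.
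$$|\hat G(h)-\ip{\tilde h}y|\le W/(4\lambda)\qquad\text{for all }h\in\mathcal H .$$
Let $z_1\in\mathbb R^A$ minimize the error $\max_{h\in\mathcal H}|\hat G(h)-\ip h{z_1}|$. This is the inefficient step.

On the functions vanishing on $A$, the functional $\ip\cdot y$ is at most $D$ times the Lipschitz constant. By Hahn--Banach it extends to a functional $\ip\cdot{y-z_0}$ with the same bound on all functions. The vector $z_0$ annihilates the functions vanishing on $A$, so it is supported on $A$, and $\T_R(y-z_0)\le D$. Its error is at most $D+W/(4\lambda)$, and hence so is the error of $z_1$. It follows that $\T_R(z_1-z_0)\le4D+W/\lambda$, and so
$$\T_R(y-z_1)\le5D+W/\lambda .$$

Take an optimal $\pi$ in (\ref{eq:dual}) for $\T_\rho(z_1)$, and let $z$ be the part of $z_1$ that it leaves unmatched. Then $\T_R(z_1-z)+\rho|z|_1\le\T_\rho(z_1)$. Setting $\tau=\T_\rho(z_1)+\hat W/\lambda$ gives (\ref{eq:sumA}) and the first inequality of (\ref{eq:sumB}). The other two follow from $\T_\rho(z_1)\le\T_\rho(y)+5D+W/\lambda$ and $D\le\T_\rho(y)\le W$.
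\end{proof}

\section{Local reweighting, proof of theorem \ref{thm:time}}\label{sec:local}

In this section we fix a metric space $V$ with at most $n$ points and a power of two $R$.

\begin{definition}[cover]
A \emph{cover} of $(V,R)$ has, for each power of two $r\in[R/\Psi,R]$, a list of $m=\lceil n^{16/K}\ln^2n\rceil$ partitions of $V$ into clusters of diameter at most $r$. Whenever $Kd(u,v)\le r$, the fraction $p_r(u,v)$ of these partitions in which $u,v$ share a cluster must satisfy
\begin{equation}\label{eq:cover}
p_r(u,v)\ge\tfrac12\exp(-16g_r(u)d(u,v)/r).
\end{equation}
\end{definition}

By the Chernoff bound, independent partitions from Lemma \ref{lem:ckr} form a cover w.o.p. Once the distances from each point are sorted, one partition takes $\tilde O(|V|^{3/2})$ time w.o.p. Indeed, a point scans its ball if the ball has at most $|V|^{1/2}$ points, and otherwise scans the random order until it meets the ball. We fix a cover. We write $\E_r$ for the average over its partitions $P$ of scale $r$, and $P(u)$ for the cluster of $u$.

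\begin{definition}[instance]
An \emph{instance} is a pair $z,w\in\mathbb R^V$ with $|z(u)|\le w(u)$ for all $u$. An \emph{access} to it does one of two things. It reads $z(u)$ and $w(u)$ for a given $u$, or it draws a fresh random point, with probability proportional to $w$, from a given cluster $C$ of the cover with $w(C)>0$.
\end{definition}

\begin{lemma}\label{lem:local}
Given an instance $(z,w)$, a randomized procedure defines a vector $w^*$ such that, w.o.p., $w/\Psi\le w^*\le\Psi^4w$ and
$$\T_R(z)\le R|w^*|_1\le(800K)^{10k}\Big(\T_R(z)+\frac R\Psi|w|_1\Big).$$
Any requested entry of $w^*$ is computed, w.o.p., with $\tilde O(n^{O(k^2/K)})$ accesses and time.
\end{lemma}

The procedure passes from scale $R/\Psi$ to scale $R$ in steps of ratio $\kappa$.

\begin{lemma}\label{lem:step}
Let $\rho\in[R/\Psi,R/\kappa]$ be a power of two. Given an instance $(z,w)$, a randomized procedure defines an instance $(z',w')$ such that, w.o.p., $w/\kappa\le w'\le\kappa^4w$ and
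\begin{equation}\label{eq:step}
\T_R(z-z')+\kappa\rho|z'|_1+\rho|w|_1\ \le\ \kappa\rho|w'|_1\ \le\ 776K\,\T_R(z)+20\rho|w|_1 .
\end{equation}
An access to $(z',w')$ takes, w.o.p., $\tilde O(n^{O(k/K)})$ time and accesses to $(z,w)$.
\end{lemma}

\subsection{The process}

Rescale so that $\rho=1$ and $\kappa\le R\le\Psi$. Points with $w(u)=0$ take no part, and get $z'(u)=w'(u)=0$. Set
$$\cR=\{1,2,4,\dots,\kappa\},\quad N=\Big\lceil\frac{\ln n}{K\ln\kappa}\Big\rceil,\quad\Lambda=512\kappa^2,\quad G=3\kappa\Lambda,\quad\eta=\frac\kappa{G\sqrt N}.$$
Since $n$ is large, $N\ge\kappa^9$. For ordered pairs $u,v$, possibly equal, and $r\in\cR$, the initial weights are
$$c^0(u,v,r)=\frac{w(u)w(v)}{|\cR|}\ \E\nolimits_r\Big[\frac{\one[P(u)=P(v)]}{w(P(u))}\Big].$$
Algorithm \ref{alg:step} describes the process. In it, and below, a bar denotes the average over $t=0,\dots,N-1$.

\begin{algorithm}[ht]
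\caption{$reweight(z,w)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE $\phi^0\leftarrow0$.
\FOR{$t=0,\dots,N-1$}
\STATE $\sigma^t(u,v,r)\leftarrow\operatorname{sign}(\phi^t(u)-\phi^t(v))$ if $|\phi^t(u)-\phi^t(v)|\ge r$, and $0$ otherwise.
\STATE For each $u$, obtain estimates $\hat\ell^t(u)$, $\hat o^t(u)$, $\hat e^t(u)$ of its \emph{load}, \emph{outflow} and \emph{expense}:
$$\ell^t(u)=\sum_{v,r}\frac{c^t}{w(u)},\qquad o^t(u)=\sum_{v,r}\frac{\sigma^tc^t}{w(u)},\qquad e^t(u)=\sum_{v,r}\frac{r|\sigma^t|c^t}{2w(u)},$$
where $c^t$ and $\sigma^t$ are evaluated at $(u,v,r)$.
\STATE $s^t(u)\leftarrow1$ if $\hat\ell^t(u)>\Lambda$, and $0$ otherwise.
\STATE $c^{t+1}(u,v,r)\leftarrow c^t(u,v,r)\,\kappa^{|\sigma^t(u,v,r)|-2s^t(u)-2s^t(v)}$.
\STATE $\phi^{t+1}(u)\leftarrow$ the point of $[-\kappa,\kappa]$ nearest to $\phi^t(u)+\eta\big(z(u)/w(u)-\hat o^t(u)\big)$.
\ENDFOR
\RETURN $z'(u)=z(u)-w(u)\,\overline{\hat o}(u)$ and $w'(u)=|z'(u)|+w(u)\big(\overline{\hat e}(u)+3\big)/\kappa$.
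\end{algorithmic}
\end{algorithm}

The weights $c^t$ are symmetric in $u,v$, the signs $\sigma^t$ are antisymmetric, and $\ell^0(u)=1$. Call an estimate \emph{accurate} if its error is at most $1/\Psi$. Put
$$S(u)=\sum_{t<N}s^t(u),\qquad E=\sum_uw(u)\,\bar e(u).$$

\begin{claim}\label{cl:load}
If the estimates before round $t$ are accurate, then $\ell^t(u)\le2\kappa\Lambda$ for all $u$. If all estimates are accurate, then
$$\frac{32\kappa}N\sum_uw(u)S(u)\le|w|_1+\frac E2 .$$
\end{claim}

\begin{proof}
If $s^t(u)=0$, then $\ell^{t+1}(u)\le\kappa\ell^t(u)\le\kappa(\Lambda+1)$. If $s^t(u)=1$, then $\ell^{t+1}(u)\le\ell^t(u)/\kappa$. The first statement follows by induction.

In a round with $s^t(u)=1$, the load is at least $\Lambda-1$, so it falls by at least $\Lambda/4$. In any other round it rises by at most $2\kappa e^t(u)$, because only weights with $\sigma^t\ne0$ grow and every $r$ is at least $1$. The load starts at $1$ and stays nonnegative, so $S(u)\le(4+8\kappa N\bar e(u))/\Lambda$. Now multiply by $32\kappa w(u)/N$, sum over $u$, and use $\Lambda=512\kappa^2$.
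\end{proof}

The next claim says that the average potential is nearly as constrained as an $O(K)$-Lipschitz function.

\begin{claim}\label{cl:lip}
If all estimates are accurate, then $\ip{\bar\phi}z\le388K\,\T_\kappa(z)+E/2+6|w|_1$.
\end{claim}

\begin{proof}
For a cluster $C$ of positive weight and a point $u$, define
$$\gamma(C)=\sum_{p\in C}\frac{w(p)}{w(C)}\,\kappa^{-2S(p)},\qquad H_r(u)=\kappa^{-2S(u)}\,\E\nolimits_r\Big[\frac1{\gamma(P(u))}\Big].$$
Summing cluster by cluster gives
\begin{equation}\label{eq:H}
\sum_uw(u)H_r(u)=|w|_1 .
\end{equation}

Fix $u,v$ and $r\in\cR$ with $r\ge Kd(u,v)$. Let $M_r$ be the number of rounds with $|\phi^t(u)-\phi^t(v)|\ge2r$. In such a round every point $p$ has $\sigma^t(u,p,r)\ne0$ or $\sigma^t(v,p,r)\ne0$. Hence
$$c^N(u,p,r)\,c^N(v,p,r)\ge c^0(u,p,r)\,c^0(v,p,r)\,\kappa^{M_r-2S(u)-2S(v)-4S(p)} .$$
Both $c^0(u,p,r)/w(u)$ and $c^0(v,p,r)/w(v)$ are at least
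$$\frac{w(p)}{|\cR|}\,\E\nolimits_r\Big[\frac{\one[P(u)=P(v)=P(p)]}{w(P(u))}\Big].$$
By Claim \ref{cl:load} and the Cauchy--Schwarz inequality,
\begin{align*}
2\kappa\Lambda\ge\sqrt{\ell^N(u)\ell^N(v)}
&\ge\sum_p\sqrt{\frac{c^N(u,p,r)\,c^N(v,p,r)}{w(u)w(v)}}\\
&\ge\frac{\kappa^{M_r/2-S(u)-S(v)}}{|\cR|}\ \E\nolimits_r\big[\one[P(u)=P(v)]\,\gamma(P(u))\big]\\
&\ge\frac{\kappa^{M_r/2-3S(u)-S(v)}}{|\cR|}\cdot\frac{p_r(u,v)^2}{H_r(u)} .
\end{align*}
The last line is Cauchy--Schwarz again, now for $\E_r$. Insert (\ref{eq:cover}) and take logarithms to base $\kappa$. Since $8\kappa\Lambda|\cR|\le\kappa^4$ and $\log_\kappa H\le H$, we get
\begin{equation}\label{eq:M}
M_r\le6S(u)+2S(v)+8+2H_r(u)+\frac{64\,g_r(u)\,d(u,v)}{r\ln\kappa}.
\end{equation}

Let $r_0$ be the least power of two that is at least $\max\{1,Kd(u,v)\}$. Every number $\delta\in[0,2\kappa]$ satisfies
$$\delta\le2r_0+\sum_{r\in\cR,\ r\ge r_0}2r\,\one[\delta\ge2r].$$
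Apply this to $\delta=|\phi^t(u)-\phi^t(v)|$ and average over $t$:
$$|\bar\phi(u)-\bar\phi(v)|\le4+4Kd(u,v)+\frac2N\sum_{r\in\cR,\ r\ge r_0}rM_r .$$
By (\ref{eq:telescope}) and the choice of $N$, the last term of (\ref{eq:M}) contributes at most $384Kd(u,v)$ to this sum. Since $\sum_{r\in\cR}r\le2\kappa$,
$$|\bar\phi(u)-\bar\phi(v)|\le388Kd(u,v)+4+\frac{4\kappa}N\big(6S(u)+2S(v)+8\big)+\frac4N\sum_{r\in\cR}rH_r(u).$$

Sum this against an optimal $\pi$ in (\ref{eq:dual}) for $\T_\kappa(z)$. The row and column sums of $\pi$ are at most $w$. On the unmatched part of $z$ use $|\bar\phi|\le\kappa$. With (\ref{eq:H}), this gives
$$\ip{\bar\phi}z\le388K\,\T_\kappa(z)+\Big(4+\frac{40\kappa}N\Big)|w|_1+\frac{32\kappa}N\sum_uw(u)S(u).$$
Claim \ref{cl:load} finishes the proof.
\end{proof}

\subsection{Local evaluation}

\begin{claim}\label{cl:sim}
The estimates can be defined so that, w.o.p., all of them are accurate and those of any one point are computed with $\tilde O(n^{O(k/K)})$ accesses and time.
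\end{claim}

\begin{proof}
The \emph{$t$-history} of $u$ is the list of its estimates in rounds $0,\dots,t$. It determines $s^t(u)$, $\phi^t(u)$ and $\phi^{t+1}(u)$. Put $J=\kappa^3\Lambda\Psi^2\ln^2n$. A \emph{$t$-sample} at $u$ is a Poisson process on the pairs $(v,r)$ with intensity $Jc^t(u,v,r)/w(u)$.

A $0$-sample consists of a Poisson number, of mean $J$, of independent pairs. Each is obtained by choosing $r\in\cR$ and a partition $P$ of scale $r$ uniformly, and drawing $v$ from $P(u)$ with one access. For $t\ge1$, take the union of $\kappa$ fresh $(t-1)$-samples at $u$, and keep each pair $(v,r)$ independently with probability
$$\frac{c^t(u,v,r)}{\kappa\,c^{t-1}(u,v,r)}=\kappa^{|\sigma^{t-1}(u,v,r)|-1-2s^{t-1}(u)-2s^{t-1}(v)}\le1 .$$
This probability is determined by the $(t-1)$-histories of $u$ and $v$. Conditionally on all $(t-1)$-histories, superposition and thinning show that the result is exactly a $t$-sample.

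To obtain the estimates of $u$ in round $t$, generate a fresh $t$-sample. Sum the functions $1$, $\sigma^t$ and $r|\sigma^t|/2$ over it, and divide by $J$. Every pair $(u,t)$ has its own independent coins for this purpose. They are generated on demand, and computed estimates are remembered. Hence evaluation on demand gives the same values as running the process at all points, round by round.

Consider that full run, and condition on accurate estimates before round $t$. By Claim \ref{cl:load}, all loads up to round $t$ are at most $2\kappa\Lambda$. The three functions are bounded by $\kappa$, so each estimate is unbiased with variance at most $2\kappa^3\Lambda/J$. By Bernstein's inequality for Poisson processes, it is inaccurate with probability at most $2e^{-(\ln n)^2/5}$. Also, each sample generated has at most $I=4\kappa\Lambda J$ pairs w.o.p. A pair $(u,t)$ generates at most $2\kappa^N\le\poly(n)$ samples. So w.o.p.\ all estimates are accurate and all samples have size at most $I$.

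On this event, a $t$-sample needs $\kappa$ samples and at most $\kappa I+1$ histories of index $t-1$. A $t$-history needs one $t$-sample and at most $I+1$ histories of index $t-1$. The cost therefore grows by a factor $O(\kappa I)=(\ln n)^{O(k)}$ per round. Since $\ln\kappa\ge\frac1{10}\ln\ln n$, the total is $(\ln n)^{O(kN)}=\tilde O(n^{O(k/K)})$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:step}]
Assume that all estimates are accurate. In round $t$, send $c^t(u,v,r)$ units from $u$ to $v$ whenever $\sigma^t(u,v,r)=1$. A positive weight implies $d(u,v)\le r$. So the average of these flows costs at most $E$, and its net outflow at $u$ is $w(u)\bar o(u)$. Therefore
\begin{equation}\label{eq:flow}
\T_R(z-z')\le E+R|w|_1/\Psi\le E+|w|_1 .
\end{equation}

Each potential performs online gradient ascent \cite{Zin03}. Fix $u$ and put $q^t=z(u)/w(u)-\hat o^t(u)$, so that $|q^t|\le G$. For $\xi=\pm\kappa$,
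$$(\phi^{t+1}(u)-\xi)^2\le(\phi^t(u)-\xi)^2+2\eta q^t(\phi^t(u)-\xi)+\eta^2G^2 .$$
Sum over $t$ and give $\xi$ the sign of $\bar q$. This yields
$$\kappa|\bar q|\le\frac1N\sum_t\phi^t(u)q^t+\frac{\kappa G}{\sqrt N},$$
and the last term is at most $1$ because $N\ge\kappa^9$. Replacing $\hat o^t$ by $o^t$ on the right changes it by at most $\kappa/\Psi\le1$. Also $w(u)\bar q=z'(u)$, and by antisymmetry
$$\sum_u\phi^t(u)w(u)o^t(u)=\frac12\sum_{u,v,r}\sigma^tc^t\cdot(\phi^t(u)-\phi^t(v))\ge\sum_uw(u)e^t(u).$$
Multiplying by $w(u)$ and summing over $u$, we obtain $E+\kappa|z'|_1\le\ip{\bar\phi}z+2|w|_1$. By Claim \ref{cl:lip},
\begin{equation}\label{eq:cost}
E+\kappa|z'|_1\le776K\,\T_\kappa(z)+16|w|_1 .
\end{equation}
By the definition of $w'$, the difference $\kappa|w'|_1-(E+\kappa|z'|_1)$ lies between $2|w|_1$ and $4|w|_1$. Together with (\ref{eq:flow}) and (\ref{eq:cost}), this proves (\ref{eq:step}).

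Accuracy gives $w'\ge|z'|+w/\kappa$, and the load bound gives $w'\le O(\kappa^3)w\le\kappa^4w$. Entries of $z'$ and $w'$ are read by Claim \ref{cl:sim}. To draw from a cluster according to $w'$, repeatedly draw $u$ according to $w$ and accept it with probability $w'(u)/(\kappa^4w(u))\ge\kappa^{-5}$. This is exact, and takes $\tilde O(1)$ trials w.o.p.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:local}]
Put $(z_0,w_0)=(z,w)$ and $\rho_j=\kappa^jR/\Psi$, so that $\rho_{10k}=R$. Obtain $(z_{j+1},w_{j+1})$ from $(z_j,w_j)$ by Lemma \ref{lem:step} at scale $\rho_j$, with independent coins. Let $w^*=w_{10k}$ and $B_j=\rho_j|w_j|_1$.

By induction, the left inequality of (\ref{eq:step}) gives $\T_R(z-z_j)+\rho_j|z_j|_1\le B_j$. For $j=10k$ this yields $\T_R(z)\le R|w^*|_1$. It also shows that $\T_R(z_j)\le\T_R(z)+B_j$, so the right inequality of (\ref{eq:step}) gives
$$\T_R(z)+B_{j+1}\le800K\,(\T_R(z)+B_j).$$
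This proves the upper bound. The pointwise bounds and the access costs multiply over the $10k$ steps.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:time}]
We may assume that $\e\le1/2$ and that the least distance is $1$. Take $k=b$, $V=X$ and $R=\Psi$, which is at least the diameter. Choose $K=O(b^2/\e)$ so that $m$ and the cost in Lemma \ref{lem:local} are both $\tilde O(n^{\e/2})$. The preprocessing builds a cover, in $\tilde O(n^2)$ time.

Put $z=x$. As $|x|_1\le2\EMD(x)$, any instance with $|w|_1\le2|x|_1$ gives
$$\EMD(x)\le R|w^*|_1\le5(800K)^{10b}\,\EMD(x).$$
The ratio $w^*/w$ lies between $1/\Psi$ and $\Psi^4$. So importance sampling according to $w$, with $\tilde O(1)$ entries of $w^*$, estimates $|w^*|_1$ within a factor $3$. It remains to supply the accesses.

For part 1 take $w(u)=|x(u)|+|x|_1/n$, and prepare in linear time to draw from $X$ according to $w$. A cluster with at most $\sqrt n$ points is scanned. A larger cluster has at least a $1/(2\sqrt n)$ fraction of the weight, so we draw from $X$ until we hit it. The total time is $\tilde O(n+n^{1/2+\e})=\tilde O(n)$.

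For part 2 take $w(u)=|x(u)|$. The encoding consists of $x$, a sampler for its coordinates, and an $m$-thin sampler for the coordinates in each cluster. It has $\tilde O(n)$ words and is computed in $\tilde O(mn)$ time. An access takes $\tilde O(m)$ time by Lemma \ref{lem:sampler}.
\end{proof}

\section{General metrics, proofs of theorems \ref{thm:encoding}, \ref{thm:comm} and \ref{thm:oracle}}\label{sec:final}

Take $k\ge2$ and $K=32k^3$, and build the hierarchy of section \ref{sec:hierarchy}. Every node has its own coins for Lemma \ref{lem:summary}. Its summary $(z_Y,\tau_Y)$ is computed when first needed and then remembered.

For each inner ring $U$, let $V_U$ be the union of the nets $A_Q$ over $Q\in\cD(U)$. These nets are disjoint by Claim \ref{cl:family}. The preprocessing builds a cover of $(V_U,R_U)$. Define an instance on $V_U$ by
$$z_U(u)=z_Q(u),\qquad w_U(u)=|z_Q(u)|+\frac{\tau_Q}{\rho_Q|A_Q|}\qquad(u\in A_Q),$$
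and let $w_U^*$ be the vector given by Lemma \ref{lem:local}. The decoder will estimate
$$Z=\sum_Y\tau_Y+\sum_{U\text{ inner}}R_U|w_U^*|_1 .$$

\begin{lemma}\label{lem:Z}
With probability at least $0.9-o(1)$, we have $10^{-k}\,\EMD(x)\le Z\le k^{O(k)}\,\EMD(x)$.
\end{lemma}

\begin{proof}
Assume that all applications of Lemmas \ref{lem:summary} and \ref{lem:local} succeed. Put $\Delta_Y=\tau_Y+5D_Y$. By Claim \ref{cl:family}, (\ref{eq:sumA}) and (\ref{eq:sumB}),
\begin{equation}\label{eq:ring}
\T_{R_U}(x|_U-z_U)\le\sum_{Q\in\cD(U)}\Delta_Q,\qquad\frac{R_U}\Psi|w_U|_1\le2\sum_{Q\in\cD(U)}\tau_Q .
\end{equation}

For the lower bound, the root equals its core, so (\ref{eq:sumA}) gives $\EMD(x)\le\Delta_X$. By (\ref{eq:D}), (\ref{eq:ring}) and Lemma \ref{lem:local}, every node satisfies
$$\Delta_Y\le\tau_Y+10\sum_{U\text{ inner ring of }Y}\Big(R_U|w_U^*|_1+\sum_{Q\in\cD(U)}\Delta_Q\Big).$$
The nodes $Q$ on the right are deeper than $Y$. When we expand from the root, each term of $Z$ appears once, with coefficient at most $10^k$.

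For the upper bound, (\ref{eq:ring}) and Lemma \ref{lem:local} give
$$R_U|w_U^*|_1\le(800K)^{10k}\Big(\T_{R_U}(x|_U)+3\sum_{Q\in\cD(U)}\Delta_Q\Big).$$
By (\ref{eq:D}) and (\ref{eq:sumB}), $\Delta_Y\le11\,\T_{\rho_Y}(x|_{Y^\circ})+3W_Y/\lambda$. Hence $Z\le k^{O(k)}\Sigma$, where
$$\Sigma=\sum_Y\big(\T_{\rho_Y}(x|_{Y^\circ})+W_Y/\lambda\big)+\sum_U\T_{R_U}(x|_U).$$
Since $\lambda\ge\ln n$, Lemmas \ref{lem:tree} and \ref{lem:total} give $\E\Sigma\le2^{O(k)}\EMD(x)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:encoding}]
For $u\in V_U$, let $Q(u)$ be the node of $\cD(U)$ whose net contains $u$. The encoding of $x$ consists of
\begin{enumerate}
\item for each node $Y$, the vector $v_Y$ and a sampler for its coordinates;
\item one sampler for the list of all vectors $v_Y$;
\item for each cluster $C$ of each cover, an $m$-thin sampler for the list $(v_{Q(u)})_{u\in C}$, sharing the individual sketches of item 2.
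\end{enumerate}
Each point lies in at most $k$ nodes and rings, and each cover has $\tilde O(m)$ partitions. So the encoding has $\tilde O(|X|)$ words. The lists belonging to one partition of $V_U$ have total dimension $\tilde O(n^{1/k}|U|)$. Hence the encoding time is $\tilde O(mn^{1/k}|X|)$. The same bound holds for the size of the data structure, including the sketching matrices. The preprocessing time is $\tilde O(|X|^2+m|X|^{3/2}+mn^{1/k}|X|)$, which is $\tilde O(n|X|)$.

Reading an entry of $(z_U,w_U)$ takes $\tilde O(n^{2/k})$ probes by Lemma \ref{lem:summary}. By (\ref{eq:sumB}), for $u\in A_Q$,
$$\frac{W_Q}{\lambda|A_Q|}\le R_Uw_U(u)\le18\Psi W_Q .$$
So part 3 of Lemma \ref{lem:sampler}, with $\Gamma=\tilde O(n^{1/k})$, draws from a cluster according to $w_U$ with $\tilde O(n^{4/k})$ probes. By Lemma \ref{lem:local} and the choice of $K$, an entry of $w_U^*$ costs $\tilde O(n^{O(1/k)})$ probes.

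Write $Z=\sum_YZ_Y$, where $Z_X=\tau_X$ and
$$Z_Y=\tau_Y+R_U\sum_{u\in A_Y}w_U^*(u)\qquad\text{for }Y\in\cD(U).$$
Each $Z_Y$ costs $\tilde O(n^{O(1/k)})$ probes. From (\ref{eq:sumB}) and $w_U^*\le\Psi^4w_U$ we get $W_Y/\lambda\le Z_Y\le27\Psi^5W_Y$. So the sampler of item 2 finds $\hat Z\in[Z,3Z]$ from $\tilde O(1)$ of these terms, w.o.p. The decoder outputs $10^k\hat Z$, and stops if it ever exceeds its probe bound.

By Lemma \ref{lem:Z}, the ratio is $k^{O(k)}$ with probability $0.9-o(1)$. Take $k$ to be a large enough constant multiple of $\lceil1/\e\rceil$. Appendix \ref{app:spread} removes the assumption on the spread at the cost of a factor $3$.
\end{proof}

\begin{proof}[Proof of theorems \ref{thm:comm} and \ref{thm:oracle}]
The players run the preprocessing with public coins and encode their own inputs. Alice runs the decoder, asking Bob for each word of $F(\nu)$ that it reads. She then sends the answer, rounded up to a power of two in the units of the piece used in Appendix \ref{app:spread}. The inputs have $\tilde O(n)$ bits, so Newman's theorem \cite{New91} replaces the public coins by $\tilde O(1)$ further bits. For the last statement of Theorem \ref{thm:comm}, let $\e$ tend to zero slowly enough with $n$.

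For the oracle, store the data structure together with $F(\mu_1),\dots,F(\mu_s)$.
\end{proof}

\section{Conclusions}

EMD over every $n$-point metric can be approximated within a constant factor from $\tilde O(n^\e)$ adaptively chosen linear measurements. Two questions remain. The first is whether Lemma \ref{lem:summary} has a version with running time $n^{O(1/k)}$. That would make the decoder of Theorem \ref{thm:encoding} run in time $\tilde O(n^\e)$ on all metrics. The second is whether the ratio can be reduced to $O(1/\e)$. Most of our loss comes from composing the $10k$ steps in Lemma \ref{lem:local}.

\appendix

\section{Proofs of lemmas \ref{lem:tree} and \ref{lem:sampler}}\label{app:tools}

\begin{proof}[Proof of lemma \ref{lem:tree}]
Work in the space $Y\cup\{*\}$ used for (\ref{eq:dual}), and set $y(*)=-y(Y)$. By \cite{FRT03} one can sample, in $\tilde O(|Y|^2)$ time, nested partitions running from the singletons to the whole space with two properties. Clusters of level $j$ have diameter at most $2^j$. For every pair of points, the expected sum of $2^j$ over the levels that separate them is $O(\ln n)$ times their distance. There are $\tilde O(1)$ levels.

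Choose a representative in each cluster. Let $C$ be a cluster of level $j$ below the top, with representative $u$, and let $v$ represent its parent. Its row of $Ly$ is $2^{j+1}y(C)$, and its vector is $(\one_u-\one_v)/2^{j+1}$, where $\one_*=0$. This vector has $\T_r$-norm at most $1$. The identity for $y$ follows by telescoping. The seminorm $\E|Ly|_1$ is $O(r\ln n)$ on $\one_u$ and $O(d(u,v)\ln n)$ on $\one_u-\one_v$, so it is $O(\ln n)\,\T_r$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:sampler}]
Put $\zeta=1/\ln^2n$. An integer vector whose dimension and entries are bounded by $\poly(n)$ has a random linear sketch of $O(\zeta^{-2})$ words that determines its $\ell_1$ norm within a factor $1\pm\zeta$, with probability $2/3$ \cite{Ind06,KNW10}. The median of $\lceil\ln^2n\rceil$ copies is correct w.o.p.

As in \cite{Li10}, place $v_1,\dots,v_s$ at the leaves of a balanced binary tree. At each vertex, sketch the concatenation of the vectors below it. The root gives $\hat W$. To draw an index, walk down from the root, choosing a child with probability proportional to its estimated norm. The product $p_i$ of the probabilities along the path is known. It is at least $\big(\frac{1-\zeta}{1+\zeta}\big)^{\lceil\log_2s\rceil}|v_i|_1/W\ge|v_i|_1/(2W)$.

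For part 3, the variable $f_i/p_i$ has mean $f=\sum_jf_j$ and is at most $2\Gamma W\le2\Gamma^2f$. By the Chernoff bound, twice the average of $\lceil\Gamma^2\ln^2n\rceil$ copies lies in $[f,3f]$ w.o.p. For an exact draw, accept $i$ with probability $f_i/(2\Gamma\hat Wp_i)\le1$, and repeat until acceptance. Each trial succeeds with probability $f/(2\Gamma\hat W)\ge1/(4\Gamma^2)$.

The $m$-thin sampler keeps sketches only at the leaves and at the $O(s/m)$ vertices with more than $m$ leaves below them. At any other vertex it adds up the estimates of the leaves.
\end{proof}

\section{Reduction to polynomial spread}\label{app:spread}

We use a standard contraction argument; compare \cite{HM06}. Let $X$ be arbitrary, $x=n^a(\mu-\nu)$ and $q=n^{a+2}$. For $i\in\mathbb Z$, let $\mathcal C_i$ be the partition into components of the graph that joins points at distance at most $q^i$. A component of $\mathcal C_i$ has diameter at most $nq^i$. All components together form a laminar family of at most $2n$ sets, which is found from a minimum spanning tree.

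Let $X_i$ contain one representative of each set in $\mathcal C_{i-2}\setminus\mathcal C_i$, with the metric $\min\{d,q^{i+1}\}$. Its spread is at most $q^3$. A set contributes to at most two values of $i$, so $\sum_i|X_i|\le4n$. Let $x_i$ give mass $x(C)$ to the representative of $C$. We build the scheme of section \ref{sec:final} for every nonempty $X_i$, measuring distances in units of $q^{i-2}$, and encode the vectors $x_i$. These are linear in $x$. The sizes and times add up to the bounds of Theorem \ref{thm:encoding}.

Call $\mathcal C_i$ \emph{balanced} if $x(C)=0$ for all $C\in\mathcal C_i$. Give each set of the laminar family an independent random integer $\omega_C$ of $\lceil\ln^2n\rceil$ bits. For each distinct partition, add $\sum_{C\in\mathcal C_i}\omega_Cx(C)$ to the encoding. These sums are computed in $\tilde O(n)$ total time by following the merges. W.o.p.\ they vanish exactly for the balanced partitions. Since coarsening preserves balance, binary search either detects $x=0$ or finds the least $i$ for which $\mathcal C_i$ is balanced.

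For this $i$, at least one unit of mass must leave some component of $\mathcal C_{i-1}$, while all mass can be matched inside the components of $\mathcal C_i$. So $q^{i-1}\le\EMD(x)\le n^{a+1}q^i$. Moving all mass to representatives of $\mathcal C_{i-2}$ changes the cost by at most $2n^{a+1}q^{i-2}\le\EMD(x)/2$. The result is $x_i$, because the sets of $\mathcal C_{i-2}\cap\mathcal C_i$ have net mass zero. Its cost is less than $q^{i+1}$. An integral optimal plan in the truncated metric therefore uses no truncated distance, so the truncation does not change the cost. Hence
$$\tfrac12\EMD(x)\le\EMD(x_i)\le\tfrac32\EMD(x).$$
The decoder runs on $X_i$, converts its answer back to the original units of distance, and multiplies it by $2n^{-a}$.

\end{document}
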